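# Generalized Arc-Consistency for Monotonic Counting-Continuous SEQ_BIN in Matrix Multiplication Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Petit, Beldiceanu and Lorca enforce generalized arc-consistency (GAC) on SEQ_BIN in $O(nd^2)$ time under two conditions, monotonicity and counting-continuity. The second was added to repair a proof. We show that it also makes propagation faster. When both conditions hold over a common set of $d$ values, GAC on $n$ variables has the same time exponents as the Boolean product of an $n\times d$ matrix by a $d\times d$ matrix. This gives deterministic time $O(nd^{1.372})$ for $n\ge d$, and $O(nd^{1+\varepsilon})$ for any fixed $\varepsilon>0$ once $n$ exceeds a suitable power of $d$.

## 1 Introduction

A counting constraint links a variable $N$ to the number of occurrences of some event along a sequence $X$. In SEQ_BIN$(N,X,C,B)$ [Petit et al., 2011], consecutive variables must satisfy $B$, and $N$ counts the maximal blocks, or $C$-stretches, along which $C$ holds. CHANGE, SMOOTH and INCREASING_NVALUE are special cases.

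The revised edition of that paper treats correctness and speed separately. Its algorithm achieves GAC if $B$ is *monotonic* and the constraint is *counting-continuous*. It takes $O(nd^2)$ time in general, and linear time when a special routine is available for the particular $C$. We ask how much speed already follows from the conditions for correctness.

Our main result answers this question for relations that satisfy both conditions over a common set of $d$ values. For $\varepsilon>0$ and $\kappa\ge2+\varepsilon$, GAC on this class can be enforced in $O(nd^{1+\varepsilon}+d^\kappa)$ time if and only if Boolean matrices of sizes $n\times d$ and $d\times d$ can be multiplied in that time.

The difficulty is that the usual dynamic program is sequential: the vector that it multiplies by $C$ is known only once the previous variable has been processed. We show that counting-continuity yields an equivalent sparse graph, whose layers can all be computed together.

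We also give an elementary incremental algorithm for the same class. If the solver maintains certain support counters, each call takes $O(\Sigma\log^2d)$ time, where $\Sigma$ is the sum of the domain sizes. It takes $O(\Sigma)$ time when $B$ is the universal constraint `true`.

Section 2 fixes the notation and Section 3 gives examples. Section 4 proves the structural properties, and Section 5 derives the algorithms and the converse reduction. Section 6 reviews earlier work and Section 7 concludes.

## 2 Background

Let $X=[x_0,\dots,x_{n-1}]$ have nonempty domains $D_i\subseteq V=\{0,\dots,d-1\}$, given as sorted lists, with $d\ge2$. Thus $d$ is the size of the common value set. Let $\Sigma=\sum_i|D_i|$ and $D(N)\subseteq[1,n]$. The relations $B$ and $C$ are given as tables on $V$. Algorithms are deterministic and run on a word RAM.

Put $c(u,v)=0$ if $uCv$, and $c(u,v)=1$ otherwise. An instantiation $y_0,\dots,y_{n-1}$, with $y_i\in D_i$, is *$B$-coherent* if $y_iBy_{i+1}$ for all $i<n-1$. Its *cost* is $\sum_i c(y_i,y_{i+1})$. It satisfies SEQ_BIN if it is $B$-coherent and $N$ equals its cost plus one. Enforcing GAC means removing exactly the values that occur in no solution.

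**Definition 1** [Van Hentenryck et al., 1992]. $B$ is *monotonic* if, for some total order on $V$, the conditions $uBv$, $u'\le u$ and $v\le v'$ imply $u'Bv'$.

We assume that this order is the natural one. Otherwise it is found in $O(d^2)$ time by sorting the values by in-degree minus out-degree in $B$. Tied values have identical rows and columns in $B$.

**Definition 2.** The pair $(B,C)$ is *counting-continuous* if, for all $u,v,v',w\in V$ with $uBvBw$ and $uBv'Bw$,
$$c(u,v')+c(v',w)\le c(u,v)+c(v,w)+1.\tag{1}$$

This is the condition of Petit et al., read over the $B$-coherent sequences of all lengths on $V$: changing one value changes the count by at most one.

**Definition 3.** Let $\varepsilon>0$ and $\kappa\ge2+\varepsilon$. The pair $(\varepsilon,\kappa)$ is *achievable* if, for all $m$ and $r$, the Boolean product of an $m\times r$ matrix and an $r\times r$ matrix can be computed in $O(mr^{1+\varepsilon}+r^\kappa)$ time.

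Let $\omega(k)$ be the exponent for multiplying $r^k\times r$ by $r\times r$ matrices. Cutting the first matrix into blocks of $r^k$ rows shows that $(\varepsilon,k+1+\varepsilon)$ is achievable whenever $k\ge1$ and $\omega(k)<k+1+\varepsilon$. We use two known results:

- $\omega(1)<2.372$ [Vassilevska Williams et al., 2024]. Hence $(0.372,\,2.372)$ is achievable.
- $\omega(k)-k\to1$ as $k\to\infty$ [Lotti and Romani, 1983]. Hence every $\varepsilon>0$ belongs to an achievable pair.

## 3 Counting-Continuous Pairs

Inequality (1) fails only when $uCvCw$ holds while neither $uCv'$ nor $v'Cw$ does. For $B=$ `true`, forbidding this pattern is *semitransitivity*, one of the axioms of semiorders [Scott and Suppes, 1958].

**Property 1.** *Let $C$ be irreflexive. Then $(\mathtt{true},C)$ is counting-continuous if and only if $C$ is a strict partial order in which no element is incomparable with all members of a three-element chain.*

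*Proof.* Taking $v'=u$ in (1) shows that $C$ is transitive. In a strict order with a chain $uCvCw$, an element $v'$ satisfies neither $uCv'$ nor $v'Cw$ exactly when it is distinct from, and incomparable with, each of $u,v,w$. ∎

These are the $(3+1)$-free orders. They include every relation from one half of $V$ to the other half, so $C$ can contain $\lfloor d^2/4\rfloor$ arbitrary bits.

For an example with a nontrivial $B$, take $0\le b\le a$. Let $uBv$ mean $v\ge u-b$, and let $uCv$ mean $|u-v|\le a$. Along a $B$-coherent triple from $u$ to $w$, two violations of $C$ force $w>u+2a$, whereas no violation forces $w\le u+2a$. Hence (1) holds. The case $a=b=0$ is INCREASING_NVALUE.

## 4 Consistency of Counting-Continuous SEQ_BIN

Throughout this section, $B$ is monotonic and $(B,C)$ is counting-continuous.

### 4.1 Reduction to Minimum Prefix Costs

**Notation 1.** For $v\in D_i$, let $p_i(v)$ be the minimum cost of a $B$-coherent instantiation of $x_0,\dots,x_i$ that ends in $v$. It is $\infty$ if there is none.

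The next lemma restates the filtering condition of Petit et al. We prove it for completeness.

**Lemma 1.** *GAC can be enforced by four computations of the table $p$, each for a monotonic counting-continuous pair, and $O(\Sigma)$ further time.*

*Proof.* Let $y,y'$ be $B$-coherent instantiations and let $z$ be their pointwise minimum. By monotonicity, $z$ is $B$-coherent, and so is every $z_0,\dots,z_{i-1},y_i,\dots,y_{n-1}$. The same holds for $y'$. Hence $y$ and $y'$ are joined by single changes through $B$-coherent instantiations. By (1), the attainable costs form an interval. This remains true when a domain is reduced to a single value.

It therefore suffices to know the minimum and maximum costs of the prefixes and suffixes at each value. Replacing $C$ by its complement exchanges minima and maxima. Reversing $X$ and the order of $V$, and transposing both relations, exchanges prefixes and suffixes. Both operations preserve Definitions 1 and 2.

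Adding prefix and suffix bounds gives the interval of counts at each value. With cumulative counts of $D(N)$, each interval is tested against $D(N)$ in constant time. Finally, $D(N)$ is intersected with the overall interval of counts. ∎

### 4.2 Properties of Supports

Fix $i<n-1$ and $w\in D_{i+1}$. Let $P=\{v\in D_i:vBw\}$ and $\mu=\min_{v\in P}p_i(v)$. If $\mu=\infty$, then $p_{i+1}(w)=\infty$. Otherwise put
$$Z=\{v\in P:p_i(v)=\mu\},\qquad Y=\{v\in P:vCw\}.$$
Then $p_{i+1}(w)$ is $\mu$ if $Z\cap Y\neq\emptyset$, and $\mu+1$ otherwise.

**Property 2.** *Let $v\in Z\cap Y$ and $v'\in P$. If $v'>v$, or if $B=\mathtt{true}$, then $v'\in Z\cup Y$.*

*Proof.* If $i=0$, then $Z=P$. Otherwise choose $u\in D_{i-1}$ with $uBv$ and $p_{i-1}(u)+c(u,v)=\mu$. Either hypothesis gives $uBv'$. If $v'\notin Y$, then (1) gives $c(u,v')\le c(u,v)$. Hence $p_i(v')\le\mu$, and $v'\in Z$. ∎

This property is the basis of the incremental algorithm. The main algorithm needs a comparison between values that does not depend on the domains.

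### 4.3 Ordering the Values

We assume that $d$ is a power of two. This can be arranged by adding unused copies of the largest value, which preserves both conditions.

A *dyadic interval* is a set obtained from $V$ by repeated halving, including $V$ itself. Two dyadic intervals are nested or disjoint. A *square* is a product $L\times R$ of dyadic intervals of equal length. A *tile* is an inclusion-maximal square contained in $B$. The tiles partition $B$.

**Property 3.** *There are at most $4\cdot2^j$ tiles of side $d/2^j$.*

*Proof.* The case $j=0$ is clear. For $j\ge1$, the parent square of a tile is *mixed*: it contains both allowed and forbidden pairs. If $L$ lies before $L'$ and $R$ lies after $R'$, then one allowed pair in $L'\times R'$ forces $L\times R\subseteq B$. So each antidiagonal of the $2^{j-1}\times2^{j-1}$ grid of parents contains at most one mixed square. There are fewer than $2^j$ antidiagonals, and each parent has four children. ∎

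**Definition 4.** A *port* $K$ consists of a dyadic interval $J_K$, a set $U_K$ of permitted predecessors, and a set $W_K$ of permitted successors. Each dyadic interval $J$ has two ports:

- $J^-$, with $U=\{u:\{u\}\times J\subseteq B\}$ and $W=V$;
- $J^+$, with $U=V$ and $W=\{w:J\times\{w\}\subseteq B\}$.

**Notation 2.** Let $E_0=B\cap C$ and $E_1=B$. Thus $E_t$ contains the allowed pairs of cost at most $t$. For $v\in J_K$, with $t$ ranging over $\{0,1\}$, put
$$\mathrm{in}_K(v)=\{(u,t):u\in U_K,\ uE_tv\},\qquad \mathrm{out}_K(v)=\{(w,t):w\in W_K,\ vE_tw\}.$$

**Lemma 2.** *For every port $K$ there is a total order $\preceq_K$ on $J_K$ such that $b\preceq_Ka$ implies*
$$\mathrm{in}_K(a)\subseteq\mathrm{in}_K(b)\quad\text{or}\quad\mathrm{out}_K(b)\subseteq\mathrm{out}_K(a).\tag{2}$$

In other words, a permitted way into $a$ and a permitted way out of $b$ can always be joined, at $a$ or at $b$.

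*Proof.* We drop the subscript $K$. List $J$ in increasing order if $K=J^+$, and in decreasing order if $K=J^-$. We first show that if $a$ is listed before $m$, then
$$\mathrm{in}(a)\subseteq\mathrm{in}(m)\quad\text{or}\quad\mathrm{out}(a)\subseteq\mathrm{out}(m).\tag{3}$$

Suppose that $(u,s)\in\mathrm{in}(a)\setminus\mathrm{in}(m)$ and $(w,t)\in\mathrm{out}(a)\setminus\mathrm{out}(m)$. For $J^+$, we have $uBm$ by monotonicity and $mBw$ because $w\in W$. For $J^-$, we have $uBm$ because $u\in U$ and $mBw$ by monotonicity. In both cases it follows that $s=t=0$. The triple $u,a,w$ then costs $0$ and the triple $u,m,w$ costs $2$. This contradicts (1) and proves (3).

Now write $a\rhd b$ when
$$\mathrm{in}(b)\not\subseteq\mathrm{in}(a)\quad\text{and}\quad\mathrm{out}(a)\not\subseteq\mathrm{out}(b).$$
This relation has no loops. Suppose that it has a cycle. Take a shortest one, let $m$ be its last-listed element, and let $a\rhd m\rhd b$ be the arcs at $m$.

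Since $\mathrm{out}(a)\not\subseteq\mathrm{out}(m)$, (3) gives $\mathrm{in}(a)\subseteq\mathrm{in}(m)$. Since $\mathrm{in}(b)\not\subseteq\mathrm{in}(m)$, (3) gives $\mathrm{out}(b)\subseteq\mathrm{out}(m)$. These four relations imply $\mathrm{in}(b)\not\subseteq\mathrm{in}(a)$ and $\mathrm{out}(a)\not\subseteq\mathrm{out}(b)$. Thus $a\rhd b$, which produces a loop or a shorter cycle.

Hence $\rhd$ is acyclic. Choose a total order in which $a\rhd b$ implies $b\prec a$. Then $b\preceq a$ excludes $b\rhd a$, which is (2). ∎

### 4.4 An Equivalent Graph

The orders of different ports need not agree. We now specify which ports may follow one another.

**Definition 5.** Let $T=L\times R$ be a tile.

- Its *left ports* are $L^+$ and all $J^-$ with $J\supseteq L$.
- Its *right ports* are $R^-$ and all $J^+$ with $J\supseteq R$.

A tile of side $d/2^j$ has $j+2$ ports of each kind. By Definition 4, each left port $K$ and each right port $K'$ satisfy
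$$R\subseteq W_K,\qquad\{u:\{u\}\times R\subseteq B\}\subseteq U_{K'}.\tag{4}$$

**Definition 6.** The acyclic graph $G$ has a node $(i,K,v)$ for each position $i$, port $K$ and value $v\in J_K$. It has two kinds of arcs.

- A *slide*, of weight $0$, goes from $(i,K,a)$ to $(i,K,b)$ when $b$ immediately precedes $a$ in $\preceq_K$.
- A *step*, of weight $t\in\{0,1\}$, goes from $(i,K,v)$ to $(i+1,K',w)$ when $v\in D_i$, $w\in D_{i+1}$, $vE_tw$, and $K,K'$ are a left and a right port of the tile containing $(v,w)$.

Let $\delta(i,K,v)$ be the distance from the set of nodes at position $0$. For a tile $T=L\times R$ and $v\in L$, let $\delta_T(i,v)$ be the minimum of $\delta(i,K,v)$ over the left ports $K$ of $T$.

**Proposition 1.** *For $i<n-1$ and $w\in D_{i+1}$,*
$$p_{i+1}(w)=\min_{\substack{\text{tiles }T=L\times R\\ w\in R}}\ \ \min_{v\in L\cap D_i}\bigl(\delta_T(i,v)+c(v,w)\bigr).\tag{5}$$

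*Proof.* ($\ge$) Let $y_0,\dots,y_{i+1}=w$ be a $B$-coherent instantiation, and let $T_j=L_j\times R_j$ be the tile containing $(y_j,y_{j+1})$. Put $K_0=L_0^+$.

For $1\le j\le i$, the intervals $R_{j-1}$ and $L_j$ both contain $y_j$, so they are nested. Put $K_j=R_{j-1}^-$ if $L_j\subseteq R_{j-1}$, and $K_j=L_j^+$ otherwise. In both cases $K_j$ is a right port of $T_{j-1}$ and a left port of $T_j$.

The nodes $(j,K_j,y_j)$ are therefore joined by steps of weights $c(y_j,y_{j+1})$. Hence $\delta_{T_i}(i,y_i)+c(y_i,w)$ is at most the cost of the instantiation.

($\le$) Take a finite term of the right-hand side. Extend a path realizing $\delta_T(i,v)$ by the step of weight $c(v,w)$ into $(i+1,R^-,w)$. Write the steps of the resulting path as
$$(j,K_j,b_j)\longrightarrow(j+1,K_{j+1},a_{j+1}),\qquad0\le j\le i,$$
with weights $t_j$ and tiles $L_j\times R_j$. Only slides occur between steps, so $b_j\preceq_{K_j}a_j$ for $1\le j\le i$. Both values belong to $D_j$.

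We choose $y_j\in D_j$ inductively, with $y_{j-1}E_{t_{j-1}}y_j$ for $j\ge1$, while maintaining
$$y_j\,E_{t_j}\,a_{j+1}\quad\text{and}\quad\{y_j\}\times R_j\subseteq B.\tag{6}$$
Start with $y_0=b_0$. For $j\ge1$, let $K=K_j$. By (4) and by (6) at $j-1$, the pair $(y_{j-1},t_{j-1})$ belongs to $\mathrm{in}_K(a_j)$. Lemma 2 leaves two cases.

- If $\mathrm{in}_K(a_j)\subseteq\mathrm{in}_K(b_j)$, take $y_j=b_j$. Then $y_{j-1}E_{t_{j-1}}y_j$, and (6) follows from the definition of a step.
- Otherwise $\mathrm{out}_K(b_j)\subseteq\mathrm{out}_K(a_j)$, and we take $y_j=a_j$. By (4), $\mathrm{out}_K(b_j)$ contains $(a_{j+1},t_j)$ and every $(z,1)$ with $z\in R_j$. So does $\mathrm{out}_K(a_j)$, which proves (6).

Finally put $y_{i+1}=a_{i+1}=w$. This instantiation is $B$-coherent and costs at most $\sum_jt_j$. ∎

## 5 GAC Filtering Algorithms

Slides make most steps of $G$ redundant. We first show how to find a sufficient set of steps for all positions at once.

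The *frontier* of a Boolean matrix is the set of its 1-entries that have no 1-entry both strictly above and strictly to the left. It has at most one entry on each diagonal. Every 1-entry has a frontier entry weakly above it and weakly to its left.

**Lemma 3.** *Let $(\varepsilon,\kappa)$ be achievable, and let $M$ be an $s\times s$ Boolean matrix, with $s$ a power of two. Given $n$ pairs of sets $(A_i,A_i')$, let $M_i$ be obtained from $M$ by setting the entries outside $A_i\times A_i'$ to zero. The frontiers of all the $M_i$ can be computed in $O(ns^{1+\varepsilon}+s^\kappa)$ total time.*

*Proof.* At depth $h=0,\dots,\log_2s$, cut the matrix into $4^h$ cells of side $r=s/2^h$. A cell is *occupied* for $i$ if it contains a 1-entry of $M_i$. It is *live* for $i$ if, in addition, no occupied cell lies strictly above and strictly to its left. There are fewer than $2\cdot2^h$ live cells for each $i$. At the last depth they form the frontier.

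The parent of a live cell is live. Indeed, an occupied cell strictly above and to the left of the parent would have an occupied child strictly above and to the left of the cell.

We take as *candidates* for $i$ the children of its previous live cells, or the whole matrix at depth $0$. There are $O(2^h)$ candidates, and they include all live cells. Every occupied cell that is not live has a live cell strictly above and to its left. Thus, once we know which candidates are occupied, one scan through the rows selects the live cells in $O(2^h)$ time.

To test occupancy, group the candidates by cell. Suppose that a cell is a candidate for $m$ indices $i$. Form the $m\times r$ matrix whose rows indicate the sets $A_i$, restricted to the rows of the cell. Multiply it by that cell of $M$, and intersect each resulting row with $A_i'$. This takes $O(mr^{1+\varepsilon}+r^\kappa)$ time.

The total at depth $h$ is
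$$O\bigl(n2^hr^{1+\varepsilon}+4^hr^\kappa\bigr)=O\bigl(ns\,r^\varepsilon+s^2r^{\kappa-2}\bigr).$$
Both terms decrease geometrically as $r$ is halved. ∎

### The main algorithm

The table $p$ is computed in four phases, starting from $p_0=0$.

① Find the tiles and the orders $\preceq_K$.

② Consider each tile $L\times R$, left port $K$, right port $K'$ and $t\in\{0,1\}$. Take the matrix of $E_t$ on $L\times R$, with rows in increasing $\preceq_K$ order and columns in decreasing $\preceq_{K'}$ order. Apply Lemma 3 to the sets $(L\cap D_i,\ R\cap D_{i+1})$. Generate only the steps that lie on a frontier.

③ Compute $\delta$ using these steps and all the slides.

④ Evaluate (5).

**Theorem 1.** *Let $(\varepsilon,\kappa)$ be achievable. If $B$ is monotonic and $(B,C)$ is counting-continuous on a common set of $d$ values, then GAC on SEQ_BIN can be enforced in $O(nd^{1+\varepsilon}+d^\kappa)$ time.*

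*Proof.* Consider a step from $(i,K,v)$ to $(i+1,K',w)$ that Phase ② omits. There is a retained step with the same position, ports and weight, whose values $\hat v,\hat w$ satisfy $\hat v\preceq_Kv$ and $w\preceq_{K'}\hat w$. We can slide from $v$ to $\hat v$, take that step, and slide from $\hat w$ to $w$. So Phase ③ finds the distances of $G$. Correctness follows from Proposition 1 and Lemma 1. It remains to bound each phase.

*Phase ①.* The tiles are found bottom-up in $O(d^2)$ time. For a port with $|J_K|=r$, each of the families $\mathrm{in}_K$ and $\mathrm{out}_K$ is an $r\times2d$ Boolean matrix. Multiplying it by the transpose of its complement gives all non-inclusions. This takes $O(d/r)$ square products of cost $O(r^\kappa)$ each. A topological sort of $\rhd$ then gives $\preceq_K$. There are $2d/r$ such ports, so the total over all powers of two $r\le d$ is $\sum_rO(d^2r^{\kappa-2})=O(d^\kappa)$.

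*Phase ②.* By Property 3 and Lemma 3, the time is
$$O\Bigl(\sum_j2^j(j+2)^2\bigl[n(d/2^j)^{1+\varepsilon}+(d/2^j)^\kappa\bigr]\Bigr)=O(nd^{1+\varepsilon}+d^\kappa).$$

*Phase ③.* A frontier in a matrix of side $s$ has fewer than $2s$ entries. Hence $O(nd\log^3d)$ steps are retained. There are $O(nd\log d)$ nodes and slides. The graph is acyclic, so its distances take $O(nd\log^3d)=O(nd^{1+\varepsilon})$ time.

*Phase ④.* Fix a tile $T=L\times R$ of side $s$, and let $\mu_i=\min_{v\in L\cap D_i}\delta_T(i,v)$. The inner minimum of (5) is $\mu_i$ if some minimizer $v$ satisfies $vCw$, and $\mu_i+1$ otherwise. The minimizers are now known for every $i$. One Boolean product with the restriction of $C$ to $T$ therefore answers all these questions, in $O(ns^{1+\varepsilon}+s^\kappa)$ time. The sum over the tiles is bounded as in Phase ②. ∎

**Corollary 1.** *Under the same conditions on $B$ and $C$, GAC takes $O((n+d)d^{1.372})$ time. Moreover, for every $\varepsilon>0$ there is a constant $k$ such that GAC takes $O(nd^{1+\varepsilon})$ time whenever $n\ge d^k$.*

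*Proof.* Use the achievable pairs of Section 2. ∎

### The converse reduction

**Theorem 2.** *Let $\varepsilon>0$ and $\kappa\ge2+\varepsilon$. Suppose that one algorithm enforces GAC in $O(nd^{1+\varepsilon}+d^\kappa)$ time for all counting-continuous pairs with $B=\mathtt{true}$. Then $(\varepsilon,\kappa)$ is achievable.*

*Proof.* Let $A$ be an $m\times r$ Boolean matrix, with rows $0,\dots,m-1$, and let $M$ be an $r\times r$ Boolean matrix. Use $2r+2$ values $f_0,\dots,f_r,g_0,\dots,g_r$, and put
$$C=\{(f_0,g_0)\}\cup\{(f_j,g_k):M_{jk}=1\}.$$
No triple satisfies $uCvCw$, so (1) holds. Take $2m$ variables, with
$$D_{2i}=\{f_0\}\cup\{f_j:A_{ij}=1\},\qquad D_{2i+1}=\{g_0,\dots,g_r\},\qquad D(N)=\{m\}.$$

The $m-1$ pairs $(x_{2i+1},x_{2i+2})$ always violate $C$. So an instantiation is a solution exactly when every pair $(x_{2i},x_{2i+1})$ satisfies $C$. These pairs are independent, and each can take the values $(f_0,g_0)$. For $k\ge1$, the value $g_k$ therefore remains in $D_{2i+1}$ if and only if $(AM)_{ik}=1$. ∎

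### Filtering with support counters

We now dispense with fast matrix multiplication. For each $i$ and $w\in V$, store the sets $\{v\in D_i:vCw\}$ and $\{v\in D_i:wCv\}$ in binary indexed trees [Fenwick, 1994]. These return the number and the sum of the members in any interval in $O(\log d)$ time. Building them takes $O(nd^2)$ time and space. Removing or restoring one domain value takes $O(d\log d)$ time.

When $B=$ `true`, we keep only the cardinalities of these sets. They occupy $O(nd)$ space and are updated in $O(d)$ time per value.

**Theorem 3.** *Let $B$ be monotonic and $(B,C)$ counting-continuous. Given these counters, GAC can be enforced in $O(\Sigma\log^2d)$ time, and in $O(\Sigma)$ time if $B=\mathtt{true}$.*

*Proof.* Counters for the complement of $C$ follow by subtraction from those of the domains. By Lemma 1 and Section 4.2, it suffices to decide whether $Z\cap Y\ne\emptyset$ for each $w\in D_{i+1}$.

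If $B=$ `true`, then $\mu$ and $Z$ do not depend on $w$. By Property 2, if $Z$ and $Y$ meet then they cover $D_i$. Hence they meet exactly when $|Z|+|Y|>|D_i|$, which is a constant-time test.

In general, define $\sigma(v)=\mathbf 1_Z(v)+\mathbf 1_Y(v)-\mathbf 1_P(v)$. By Property 2, no entry $-1$ follows an entry $+1$. Thus $Z\cap Y\ne\emptyset$ exactly when $\sigma$ has a nonzero entry and the last one is $+1$.

Furthermore, $\sigma$ vanishes on an interval $I$ if and only if
$$\sum_{v\in I}\sigma(v)=0\quad\text{and}\quad\sum_{v\in I}v\,\sigma(v)=0.$$
Indeed, the first equation says that the two signs occur equally often in $I$. If they occur at all, their order makes the second sum positive.

Once per position, we compute prefix minima of $p_i$ along $D_i$. We also sort a copy of $D_i$ by $(p_i(v),v)$, and compute prefix sums of the values along both lists. Since $P$ is a prefix of $D_i$, we can then find $\mu$, and evaluate both sums on any interval, in $O(\log d)$ time. A binary search over the suffixes of $V$ finds the last nonzero entry of $\sigma$ in $O(\log^2d)$ time. ∎

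A search branch with $q$ calls thus costs $O(nd^2\log d+qnd\log^2d)$, against $O(qnd^2)$ for repeated runs of the original algorithm.

## 6 Related Work

The class studied here and the filtering condition of Lemma 1 come from Petit et al. [2011]. Katsirelos et al. [2012] dispense with counting-continuity under a different notion of monotonicity, which includes `true` but excludes $\le$. Both papers take $O(nd^2)$ time for general tables, and linear time for particular relations. Theorem 1 improves the general bound on the counting-continuous class. It does not improve those linear cases.

Recent work refutes the NFA Acceptance hypothesis of Bringmann et al. [2024]. Polynomial speedups for simulating arbitrary automata are now known, both randomized [Jin, 2026] and deterministic [arXiv:2612.36971]. In our terms they concern reachability, that is, the case $N=1$. We know of no general simulation in the time of one Boolean product.

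Removing either hypothesis from Theorem 1 would give such a simulation over any fixed alphabet. Take as values the pairs (state, letter to be read), let $H$ be the transition relation between them, and let the domains prescribe the word and the initial and final states. With $N=1$, acceptance is expressed by the counting-continuous pair $(B,C)=(H,\mathtt{true})$. It is also expressed by $(\mathtt{true},H)$, where $B$ is monotonic.

Several ingredients are borrowed. Inclusions between up-sets and between down-sets underlie the structure theory of $(3+1)$-free orders [Skandera, 2001; Guay-Paquet et al., 2014]. Lemma 2 is in that spirit, for arbitrary $C$ and in the presence of $B$. Dyadic partitions of staircases and the batching of queries into matrix products are standard. Support counters go back to AC-4 [Mohr and Henderson, 1986].

## 7 Conclusion

For monotonic $B$ over a common value set, counting-continuity reduces GAC on SEQ_BIN to Boolean matrix multiplication. Any further improvement of the exponents would improve Boolean matrix multiplication itself. Theorem 1 measures domains by the size of the common value set. It remains open whether time $O(\Sigma d^\varepsilon+d^\kappa)$ is possible without maintained counters, which would matter when the domains are sparse.
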